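# Counting Colliders to Distinguish Hidden Causes from Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper described three pairs of causal structures that independence relationships cannot tell apart. He conjectured that no observational data can distinguish a hidden common cause from separate hidden causes under selection. In each pair, the structure with selection has one more collider on an unblocked path. This paper asks whether data can count colliders. Suppose we condition on an event of positive probability, and every unblocked path between two variables has at least $m\ge1$ colliders. We show that their distribution then has a density whose singular values satisfy $\sum_i\sigma_i^{2/m}<\infty$. If the least number of colliders is $m\ge2$ and the other variables have unrestricted state spaces, this is the only constraint, up to an arbitrarily small admixture of a product distribution. By the same method, all three pairs can sometimes be distinguished when the measured causes are continuous. In particular, a distribution on two binary and two continuous variables can establish a hidden common cause under any number of selection variables. This requires that selection have positive probability and that observed independences reflect d-separation. We also bound the fraction of a population that selection can retain while imitating a common cause.

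## Introduction

A database usually records only those members of a population who passed some selection process. Selection can create dependence between causally unrelated variables, so we would like to know when a dependence in such data must have a causal source.

Cooper [7] studied this problem for two variables $x$ and $y$ with known causes $w$ and $z$. He represented selection by a variable $s$, and showed that the two structures in each row of Table 1 have the same independence relationships. For row 3 he conjectured that observational data could never separate the structures, however many further variables were recorded. He also raised the possibility that a hidden common cause can be established only by observing it.

*Table 1.* The pairs in Theorem 4 of [7]. Nodes $h,h_1,h_2$ are hidden, and all data are conditional on $s=\text{selected}$.

| No. | Without selection | With selection | Path examined | Colliders |
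|---|---|---|---|---|
| 1 | $w\to x\to y\leftarrow z$ | $w\to x\to s\leftarrow h\to y\leftarrow z$ | $x$ to $z$, given $y$ | 1 and 2 |
| 2 | $w\to x\leftarrow y\leftarrow z$ | $w\to x\leftarrow h\to s\leftarrow y\leftarrow z$ | $w$ to $y$, given $x$ | 1 and 2 |
| 3 | $w\to x\leftarrow h\to y\leftarrow z$ | $w\to x\leftarrow h_1\to s\leftarrow h_2\to y\leftarrow z$ | $w$ to $z$, given $x,y$ | 2 and 3 |

The last column shows a difference that d-separation ignores. We ask whether this number leaves a trace in the distribution of the data.

It does, provided that we condition on events of positive probability and allow variables to take infinitely many values. The least number of colliders on an unblocked path limits how slowly a sequence of singular values can decay (Theorem 1). When that number is at least two, the limit is exact in every network (Theorem 2). The same method gives conditions under which selected data establish a cause or a hidden common cause (Theorems 3 and 4). Thus Cooper's conjecture, read as a statement about distributions, is false for continuous $w$ and $z$, even with binary $x$ and $y$.

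When $w$ and $z$ take finitely many values, selection can always imitate a common cause, but it may have to discard almost everyone. For binary $x$ and $y$, Theorem 5 bounds the retained fraction. It also gives a construction of matching order once the dependence is diluted and a small share of the values of $w$ and $z$ is set aside. Theorem 6 applies the bound to a finite database.

## Causal Networks and Singular Values

A causal network is a finite directed acyclic graph. In a *parameterization*, each node $q$ is a measurable function of its parents and of a noise variable $\omega_q$. The noise variables are independent, and all state spaces are standard Borel spaces.

A *collider* on a path is a node at which two arcs of the path converge. A set $V$ *blocks* the path if it contains a non-collider of the path, or if some collider is outside $V$ and has no descendant in $V$. For disjoint sets $T,U,V$, let $d(T,U\mid V)$ be the least number of colliders on a path from $T$ to $U$ that $V$ does not block. Thus d-separation is the case $d=\infty$.

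Delete the arcs out of $V$, and let $A(X)$ be the set of ancestors of $X$ in the reduced graph, including $X$ itself. A *chain* of length $m\ge0$ is a sequence $e_1,\dots,e_m$ in $V$ such that consecutive sets in the list $A(T),A(e_1),\dots,A(e_m),A(U)$ intersect.

**Lemma 1.** The least length of a chain equals $d(T,U\mid V)$.

**Proof** An unblocked path lies in the reduced graph. From its $j$th collider, follow a directed path until it first meets $V$, at $e_j$. Each segment between successive colliders or endpoints contains a common ancestor of its two ends. Hence the $e_j$ form a chain.

Conversely, a shortest chain, of length $m$, gives a walk from $T$ to $U$ in the reduced graph with $m$ colliders, all in $V$. Among such walks with at most $m$ colliders, all in $A(V)$, take a shortest one. Suppose a node $q$ occurs twice, and cut out the part between the two occurrences. If $q$ is a collider afterwards, then the first reversal of direction in the cut part, counting its ends, was a collider equal to or descended from $q$. So $q\in A(V)$ and the count has not increased, which contradicts minimality. The walk is therefore a path. Its non-colliders have outgoing arcs, so they are outside $V$. $\square$

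Let $\mu,\nu$ be probability measures. A kernel $K\in L^2(\mu\otimes\nu)$ defines an integral operator with singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write
$$\Psi_m(K)=\sum_i\sigma_i^{2/m}.$$
We use three standard facts [10]. Composing with an operator of norm at most one does not increase any $\sigma_i$. For $m\ge2$, $\Psi_m$ is subadditive. Finally, a composition of $m$ kernels satisfies Hölder's inequality,
$$\Psi_m(K_1\circ\cdots\circ K_m)\le\prod_{j=1}^m\Big(\iint K_j^2\Big)^{1/m}.\tag{1}$$

Suppose $m\ge2$ and $\Psi_m(K)<\infty$. Put $\tau_i=\sigma_i^{1/m}$, and let $a_i,b_i$ be the singular functions multiplied by $\tau_i$. Then, almost everywhere and with norms in $\ell^2$,
$$K(t,u)=\sum_i a_i(t)\,\tau_i^{m-2}\,b_i(u),\qquad E\|a\|^2=E\|b\|^2=\|\tau\|^2=\Psi_m(K).\tag{2}$$

Now take increasing finite partitions that generate the two $\sigma$-fields. Let $K_n$ be the average of $K$ over products of cells at stage $n$. Then
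$$\Psi_m(K-K_n)\to0.\tag{3}$$
Indeed, the terms $i>I$ in (2) contribute at most $2\sum_{i>I}\sigma_i^{2/m}$. The remaining terms contribute an operator of rank at most $2I$ whose norm tends to zero.

## Counting Colliders from Observational Data

Evans [8] derived inequalities from separation after deleting nodes, and the case $m=1$ below is an instance of his result. The case $m=2$ is closely related to the familiar Hilbert-space bound on correlations with a common cause [13, 15]. Chaudhuri and Richardson [6] used the shape of a path to compare partial correlations in singly connected Gaussian networks. Zjawin, et al. [17] obtained constraints by limiting the number of hidden states. Here we restrict neither the mechanisms nor the hidden states, and we treat every $m$.

Say that a joint distribution has *order $m$* if it has a density $r$ with $\Psi_m(r)<\infty$ relative to some product of probability measures.

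**Theorem 1.** Suppose $m$ is an integer with $1\le m\le d(T,U\mid V)$, and $\rho=P(V=v)>0$. Then the distribution of $(T,U)$ given $V=v$ has order $m$. More precisely, relative to some product of probability measures it has a density $r\le1/\rho$ with $\Psi_m(r)\le\rho^{-2/m}$.

**Proof** Let $q^*$ be the value computed for node $q$ when each member of $V$, wherever it is used as a parent, is replaced by its value in $v$. Then $q^*$ depends only on the noise in $A(q)$. By induction along the graph, the events $V=v$ and $V^*=v$ coincide, and on them $q=q^*$ for every $q$.

Put $N_0=A(T)$. Obtain $N_j$ from $N_{j-1}$ by adding every $A(e)$, $e\in V$, that meets $N_{j-1}$. By Lemma 1, $N_{m-1}$ misses $A(U)$. Divide the nodes into layers: $L_0=N_0$, then $L_j=N_j\setminus N_{j-1}$ for $0<j<m$, and finally $L_m$ for all remaining nodes. Each $A(e)$ lies within two consecutive layers.

Let $h_j$ be the noise in layer $j$. The $h_j$ are independent, and there are indicator functions $I_j$ with
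$$1[V=v]=\prod_{j=1}^m I_j(h_{j-1},h_j).$$
Moreover, $T^*$ is a function of $h_0$ and $U^*$ is a function of $h_m$. Relative to the product of their distributions, the required density is $k/\rho$, where $k=P(V=v\mid T^*,U^*)$. The operator of $k$ is $I_1\circ\cdots\circ I_m$, composed with a conditional expectation on one side and an inclusion on the other. Inequality (1) gives $\Psi_m(k)\le1$. $\square$

If the marginal densities of $r$ are bounded away from zero, it follows that the canonical correlations of $T$ and $U$ given $V=v$ are summable to the power $2/m$.

For a converse we must replace square-integrable kernels by bounded ones. The next lemma is a version of Blei's multilinear Parseval formula [2, Lemma 12.1]. The method of proof is his, and we include it to obtain the form we need.

**Lemma 2.** Let $m\ge2$. Let $\tau$ and the measurable functions $a(t),b(u)$ lie in the unit ball of $\ell^2$. There are independent variables $h_1,\dots,h_{m-1}$ and kernels $K_j$ with values in $[-1,1]$ such that, with $h_0=t$ and $h_m=u$,
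$$E\prod_{j=1}^mK_j(h_{j-1},h_j)=4^{-m}\sum_i a_i(t)\tau_i^{m-2}b_i(u).$$
Each $K_j$ has mean zero in each of its random arguments, and $E\prod_j(1+K_j)=1+E\prod_jK_j$.

**Proof** Let $g$ be a sequence of independent fair signs. For $\|\xi\|\le1$, define
$$R_\xi(g)=\operatorname{Im}\prod_i(1+\sqrt{-1}\,\xi_ig_i)=\sum_{|J|\text{ odd}}\chi_J\,\xi_J\,g_J.$$
Here $\xi_J$ and $g_J$ are products over the finite set $J$, and $\chi_J=(-1)^{(|J|-1)/2}$. The partial products form a martingale bounded by $\sqrt e<2$. Taking the upper limit of their imaginary parts defines $R$ everywhere and measurably.

Let $D\xi$ list the numbers $2\chi_J\xi_J$ for odd $|J|\ge3$, in a fixed order. Then $\|D\xi\|^2\le4(\sinh1-1)<1$.

For a list $\boldsymbol\xi=(\xi^1,\dots,\xi^m)$ in the unit ball, put $\Lambda(\boldsymbol\xi)=\sum_i\prod_j\xi_i^j$, so that $|\Lambda|\le1$. With independent sign sequences $g^j$, multiplied coordinatewise, put
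$$\Gamma(\boldsymbol\xi)=E\big[R_{\xi^1}(g^1)R_{\xi^2}(g^1g^2)\cdots R_{\xi^{m-1}}(g^{m-2}g^{m-1})R_{\xi^m}(g^{m-1})\big].$$
Orthogonality of the $g_J$ gives $\Gamma(\boldsymbol\xi)=\Lambda(\boldsymbol\xi)+2^{-m}\Lambda(D\boldsymbol\xi)$, where $D$ acts on each member of the list. Hence
$$\Lambda(\boldsymbol\xi)=\sum_{n\ge0}(-2^{-m})^n\,\Gamma(D^n\boldsymbol\xi).$$

Take $h_j=(n_j,g^j)$, with independent labels satisfying $P(n_j=n)=2^{-n-1}$. Set
$$K_1=\tfrac14(-\tfrac12)^{n_1}R_{D^{n_1}a(t)}(g^1),\qquad K_m=\tfrac12R_{D^{n_{m-1}}b(u)}(g^{m-1}),$$
$$K_j=\tfrac12\,1[n_{j-1}=n_j]\,R_{D^{n_j}\tau}(g^{j-1}g^j)\qquad(1<j<m).$$
All labels equal $n$ with probability $2^{-(n+1)(m-1)}$. The expected product is therefore $4^{-m}\Lambda(a,\tau,\dots,\tau,b)$.

Each $R_\xi$ has mean zero. In a product over a proper nonempty subset of the kernels, some random $h_j$ occurs in exactly one factor, so that product has expectation zero. $\square$

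**Theorem 2.** Let $t,u$ be nodes of a network with $2\le m=d(t,u\mid V)<\infty$. Let the nodes in $V$ be binary, and allow the remaining nodes arbitrary state spaces. For a distribution $Q$ of $(t,u)$, the following are equivalent.

1. $Q$ has order $m$.
2. For every $0<\varepsilon<1$ there are a product distribution $\Pi$ and a parameterization with $P(V=v)>0$ in which $(t,u)$, given $V=v$, has distribution $(1-\varepsilon)Q+\varepsilon\Pi$.
3. The same holds for some $0\le\varepsilon<1$.

**Proof** Clearly 2 implies 3. Under 3, Theorem 1 gives the mixture a bounded density with finite $\Psi_m$. The density of $\varepsilon\Pi$ is then bounded and has rank at most one. Subtracting it gives 1.

Now assume 1. Call $k(t,u)$ a *chain kernel* if it equals $E\prod_{j=1}^mk_j(h_{j-1},h_j)$, where $h_0=t$, $h_m=u$, the other $h_j$ are independent, and $0\le k_j\le1$. Let $\mathcal K$ be the set of nonnegative multiples of chain kernels. It is closed under multiplication by bounded nonnegative functions of $t$ or of $u$. It is also closed under addition: give each random $h_j$ a fair binary label, require the labels to agree, and let the label choose the summand. In particular, $\mathcal K$ contains every nonnegative step function.

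Let $r$ be a density of $Q$ relative to $\mu\otimes\nu$ with $\Psi_m(r)<\infty$. By (3), there is a step function $r'\ge0$ with
$$\Psi_m(r-r')<\min\{1,\ 4^{-m}\varepsilon/(1-\varepsilon)\}.$$
Expand $r-r'$ as in (2). Put $f=2^m\|a\|+\gamma$ and $g=2^m\|b\|+\gamma$. The displayed bound lets us choose $\gamma>0$ so that $\int f\,d\mu\int g\,d\nu=\varepsilon/(1-\varepsilon)$.

Apply Lemma 2 to $2^ma/f$, $\tau$ and $2^mb/g$, and take $k_j=(1+K_j)/2$. This shows that $1+(r-r')/(fg)$ is in $\mathcal K$. Therefore
$$\frac{r+fg}{(1+f)(1+g)}=\frac{r'}{(1+f)(1+g)}+\frac{fg}{(1+f)(1+g)}\Big(1+\frac{r-r'}{fg}\Big)$$
is a positive multiple of a chain kernel $k$. Let $\mu',\nu'$ be the probability measures proportional to $(1+f)\mu$ and $(1+g)\nu$. Then $k\cdot(\mu'\otimes\nu')$ is proportional to $(1-\varepsilon)Q+\varepsilon\Pi$, where $\Pi$ has density proportional to $fg$.

It remains to place $k$ in the network. Take a shortest chain $e_1,\dots,e_m$; its members are distinct. Choose nodes $q_0,\dots,q_m$ in its successive intersections; these lie outside $V$. Let $q_j$ draw $h_j$, with $h_0\sim\mu'$ and $h_m\sim\nu'$. Let each node $q\notin V$ record all $h_j$ with $q_j\in A(q)$, copying them from its parents when necessary.

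If $q_j\in A(t)$ for some $j\ge1$, there would be a shorter chain. Thus $t=h_0$, and similarly $u=h_m$. Let $e_j=1$ with probability $k_j(h_{j-1},h_j)$, where the $k_j$ are the factors of $k$. Let the other members of $V$ always equal 1. Conditioning on $V=(1,\dots,1)$ gives the required distribution. $\square$

**Corollary.** Allow arbitrary state spaces, and condition only on events of positive probability. If $d(t,u\mid V)$ is smaller in one network than in another, then the first generates a conditional distribution of $(t,u)$ that the second cannot generate.

**Proof** Let $m$ be the smaller value. The last step of the preceding proof also works for $m=0$ and $m=1$.

For $m=0$, let $t=u$ be uniform on $[0,1]$. This distribution has no density relative to any product, so Theorem 1 excludes it from the second network.

For $m=1$, take the uniform distribution on $0<u<t<1$. Suppose it has order 2 relative to $\mu\otimes\nu$. Let $p,p'$ be the densities of Lebesgue measure relative to $\mu,\nu$. Then $1[t>u]\sqrt{p(t)p'(u)}$ has finite $\Psi_2$ under Lebesgue measure. Restrict both arguments to a set of positive measure on which $p$ and $p'$ are bounded away from zero. It follows that $1[t>u]$ has finite $\Psi_2$ on this set. After a monotone change of variable, this is a multiple of the Volterra operator on $[0,1]$. Its singular values $2/((2i-1)\pi)$ are not summable, which is a contradiction.

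For $m\ge2$, let $Q$ give probability $c_i$ to $t=u=i$, for $i=1,2,\dots$. The singular values of its density are $c_i/\theta_i$, where $\theta_i=\sqrt{\mu_i\nu_i}$ and $\sum\theta_i\le1$. For any $n\ge2$, Hölder's inequality gives
$$\sum_ic_i^{2/(n+2)}\le\Big(\sum_i(c_i/\theta_i)^{2/n}\Big)^{n/(n+2)}.$$
When the left side is finite, equality holds for $\mu_i=\nu_i\propto c_i^{2/(n+2)}$. Thus $c_i\propto i^{-(m+3)/2}$ gives order $m$ but not order $m+1$. The first network generates a mixture of $Q$ with a product distribution. If the second did so, the argument from 3 to 1 would give $Q$ order $m+1$. $\square$

## Establishing Causes under Selection

Richardson and Spirtes [14] and Zhang [16] describe what independence relationships reveal when hidden and selection variables are unrestricted. In their graphs, both structures in row 3 become $w\to x\leftrightarrow y\leftarrow z$.

Carey, et al. [5] go beyond independence and classify networks up to equivalence under interventions. They permit conditioning on events of probability zero. A selection node can then force two continuous hidden variables to be equal, and the distinction in row 3 disappears. We require instead that the selected entities form a positive fraction of the population, which may be unknown and arbitrarily small.

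The selection structure in row 3 is also the bilocal network of Branciard, et al. [4], who gave inequalities for it with finitely many settings. Later work [3] shows that a middle node linking two continuous sources can achieve more than a finite amount of shared randomness. The bound below accordingly limits the decay of the singular values, and allows infinite rank.

Consider any network with measured variables $w,x,y,z$, any hidden variables, and any set $S$ of childless selection nodes. The measured causes may be vectors. Let $\rho>0$ be the probability that all nodes in $S$ take the value *selected*. Define
$$L(x,z)=E[y\mid x,z],\qquad M(w,z)=E[xy\mid w,z].$$
These expectations, and the marginal distributions used for their singular values, refer to the selected population. They are therefore observable. A *hidden common cause* is a hidden node with directed paths to $x$ and to $y$ whose intermediate nodes are hidden.

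**Theorem 3.**

(a) Suppose $|y|\le1$, $w$ is an ancestor of $x$, $S$ d-separates $x$ from $z$, and $S\cup\{x\}$ d-separates $w$ from $y$. Then either $x$ is an ancestor of $y$, or
$$\sum_i\sigma_i(L)\le\rho^{-1/2}.$$

(b) Suppose $|x|,|y|\le1$, and $S$ d-separates $w$ from $\{y,z\}$ and $z$ from $\{w,x\}$. Then either $x$ and $y$ have a hidden common cause, or
$$\sum_i\sigma_i(M)^{2/3}\le\rho^{-1/3}.\tag{4}$$

**Proof** Take $V=S$, so that $A$ denotes ordinary ancestry. Let $N(X)$ be the smallest set that contains $A(X)$ and contains every $A(s)$, $s\in S$, that it meets. By Lemma 1, if $S$ d-separates $X$ from $Y$, then $N(X)$ and $N(Y)$ are disjoint. Each $A(s)$ is either inside $N(X)$ or disjoint from it.

(a) Suppose first that $A(x)\cap A(y)=\emptyset$. Let $h$ be the noise outside $A(x)\cup N(z)$. Selection is the intersection of an event determined by the noise in $N(z)$ and an independent event determined by the other noise. Let the second event have probability $\rho'\ge\rho$ and conditional probability $k(x,h)$. Put $\bar k(x)=\int k(x,h)\,dP(h)$.

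The variable $y$ depends only on $h$ and the noise in $N(z)$. Let $G(h,z)$ be its mean when that noise is drawn given $z$ and selection. Then $L=(k/\bar k)\circ G$ and $|G|\le1$. The selected distribution of $x$ is $\bar k\,dP/\rho'$. Since $k^2\le k$, it follows that $\iint(k/\bar k)^2\le1/\rho'$. Inequality (1) gives the bound.

Otherwise there is a node in $A(x)\cap A(y)$. If $x$ were not an ancestor of $y$, a directed path from that node to $y$ would avoid $x$. The single node $x$ would then be a chain from $w$ to $y$ given $S\cup\{x\}$, contrary to assumption.

(b) Divide the nodes into $N(w)$, $N(z)$ and the remainder $O$. Selection is the intersection of three events, one determined by the noise in each part. The parts therefore remain independent after selection. Let $I$ indicate the event for $O$, and let $\rho'\ge\rho$ be its probability. Note that $A(x)$ misses $N(z)$ and $A(y)$ misses $N(w)$.

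Suppose $A(x)\cap A(y)=\emptyset$. Let $h_1$ be the noise in $O\cap A(x)$, and let $h_2$ be the other noise in $O$. Let $F(w,h_1)$ be the mean of $x$ when the noise in $N(w)$ is drawn given $w$ and selection. Define $G(h_2,z)$ likewise for $y$. Then
$$M=F\circ(I/\rho')\circ G,\qquad |F|,|G|\le1,\qquad\iint(I/\rho')^2=1/\rho',$$
and (1) gives (4).

If $x\in A(y)$, then $A(x)$ also misses $N(w)$. In that case $M$ does not depend on $w$, so $\Psi_3(M)\le1$ and (4) holds. The case $y\in A(x)$ is symmetric.

In the remaining case, $x$ and $y$ have a common ancestor and neither is an ancestor of the other. That ancestor lies outside $N(w)\cup N(z)$. It is therefore hidden, and its directed paths to $x$ and $y$ pass through no other measured variable. $\square$

### Examples

**A threshold.** Let a dose $x$ and a tolerance $z$ be independent and uniform on $[0,1]$, and let $y=\operatorname{sign}(x-z)$. Then $L$ is twice the Volterra kernel minus a constant, so $\Psi_2(L)=\infty$.

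**Bell's model.** Let $w,z,h$ be independent and uniform on the unit sphere in $\mathbb R^3$. Put $x=\operatorname{sign}(w\cdot h)$ and $y=\operatorname{sign}(z\cdot h)$. Up to a sign, this is the hidden-variable model in [1].

By the Funk–Hecke formula, the kernel $\operatorname{sign}(w\cdot h)$ multiplies the $4j+3$ spherical harmonics of degree $2j+1$ by
$$\int_0^1P_{2j+1}(t)\,dt=\frac{(-1)^j}{4^j(2j+2)}\binom{2j}{j},$$
where $P_{2j+1}$ is the Legendre polynomial. The operator of $M$ is the square of this operator. It thus has a singular value asymptotic to $1/(4\pi j^3)$, with multiplicity $4j+3$. Hence $\Psi_3(M)$ diverges like the harmonic series.

**Several binary causes.** Let $w,z,h$ be independent and uniform on $\{0,1\}^k$. Put $x=(-1)^{w\cdot h}$ and $y=(-1)^{z\cdot h}$. Then $M=1[w=z]$ has $2^k$ singular values equal to $2^{-k}$. In the absence of a hidden common cause, (4) forces $\rho\le2^{-k}$. Selecting on the equality of two independent copies of $h$ attains this value, so (4) is sharp.

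Cooper assumes *faithfulness*: the independences in the selected data are exactly those implied by d-separation. The examples have some accidental independences, which we now remove.

**Theorem 4.** There is a distribution with a bounded positive density, generated by and faithful to $w\to x\leftarrow h\to y\leftarrow z$, with the following property. Every network that faithfully generates it, under selection of positive probability, contains a hidden common cause of $x$ and $y$. Here $x,y$ are binary and $w,z$ are continuous.

There is likewise a distribution for $w\to x\to y\leftarrow z$, with $x,z$ continuous and $w,y$ binary. In every such network that generates it and has $w$ as an ancestor of $x$, the variable $x$ is an ancestor of $y$.

**Proof** Take a strictly positive faithful parameterization of the common-cause structure with all variables binary; these exist by [11]. Refine $w$ and $z$ with independent noise so that they are uniform on the sphere, with the binary value indicating one of two complementary caps. Call the result $P'$. It is still faithful.

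Let $P$ be Bell's model. The mixture $(1-\theta)P+\theta P'$ has the same structure, since the mixing coin can be included in $h$. A conditional independence is an identity between products of two marginal densities, and is therefore quadratic in $\theta$. If it fails at $\theta=1$, it holds for at most two values of $\theta$. So some $0<\theta<1$ gives a faithful mixture with a bounded positive density.

The kernel of this mixture differs from a positive multiple of Bell's kernel by rank at most two. Its $\Psi_3$ is therefore infinite. Any faithful network for it satisfies the hypotheses of Theorem 3(b), and (4) fails for every $\rho>0$.

For the second claim, start with a positive faithful binary parameterization of $w\to x\to y\leftarrow z$. Refine $x$ and $z$ to be uniform on $[0,1]$, and mix the mechanism for $y$ with the threshold. The same argument applies, using Theorem 3(a). $\square$

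Row 2 of Table 1 follows by symmetry. In all three rows the distinction runs in one direction only. Every distribution from the structure with selection is also generated by its partner, so data can exclude the former but never the latter.

## Imitating a Common Cause by Selection

We next ask whether (4) misses some other obstacle in row 3. Let $x,y\in\{-1,1\}$ be generated by the common-cause structure. Their conditional distribution is described by a triple $(\alpha,\beta,M)$:
$$P(x,y\mid w,z)=\tfrac14\big(1+x\alpha(w)+y\beta(z)+xyM(w,z)\big).$$
Replacing $(x,y)$ by two fair coins with probability $1-\lambda$ gives the diluted triple $\lambda(\alpha,\beta,M)$.

Let $B,B'$ range over sets of values of $w,z$ that each have probability at least $1-\delta$. Define
$$\psi(\delta)=\inf_{B,B'}\Psi_3(1_B\,M\,1_{B'}).$$
Let $\rho(\lambda,\delta)$ be the supremum of the selection probabilities at which the selection structure in row 3 generates the diluted triple almost everywhere on some such $B\times B'$. It is zero if there is no such parameterization.

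**Theorem 5.** There are absolute constants $\lambda_0,c>0$ such that, for $0<\lambda<1$ and $0<\delta<1/2$:

(a) $\rho(\lambda,\delta)\le\lambda^{-2}\psi(\delta)^{-3}$.

(b) If $\psi(\delta)<\infty$, then $\rho(\lambda,2\delta)>0$.

(c) If $\lambda\le\lambda_0$, then $\rho(\lambda,2\delta)\ge c\min\{1,\ \delta^2\lambda^{-2}\psi(\delta)^{-3}\}$.

In particular, at any positive level of noise, imitation is possible for every $\delta>0$ exactly when $\psi(\delta)$ is finite for every $\delta>0$.

Part (c) uses Kashin's theorem [9], in the following form [12, Chapter 6]. Normalize the norms and inner product on $\mathbb R^{3R}$ by averaging over coordinates. There is an absolute constant $\kappa\ge1$ such that, with probability greater than $1/2$, a uniformly random subspace of dimension $2R$ satisfies $\|v\|_2\le\kappa\|v\|_1$ for all its vectors. Splittings into such subspaces are a known tool in work on Grothendieck's inequality [13].

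**Proof** For (a), replace $x$ by a fair coin outside $B$ and $y$ by a fair coin outside $B'$, and apply (4). For the other parts we use three constructions.

* The triples $(\alpha,0,0)$ and $(0,\beta,0)$, with $|\alpha|,|\beta|\le1$, need no selection.
* If $a,\tau,b$ lie in the unit ball, then $(0,0,\frac1{64}\sum_i a_i\tau_ib_i)$ is generated with selection probability $1/2$. In Lemma 2 with $m=3$, give $x$ mean $K_1$, give $y$ mean $K_3$, and select with probability $(1+K_2)/2$.
* If $n$ triples are each generated with probability at least $\rho$, then any mixture of them is generated with probability $\rho/n$. Thin each selection rule to probability exactly $\rho$. Give $h_1$ a label drawn with the mixture weights and $h_2$ a uniform label. Require equal labels, and run the model they name.

A common-cause triple with finitely many values of $w,z$ is a finite mixture of deterministic response functions. The third construction therefore generates it with positive probability.

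By inserting fair coins outside suitable sets $B,B'$, we may assume that $\psi=\Psi_3(M)$ is finite and arbitrarily close to $\psi(\delta)$. We may then set aside a further probability $\delta$ on each side.

(b) Put $\eta=(1-\lambda)/3$. Average over finite partitions to obtain a common-cause triple $(\alpha',\beta',M')$. Using level sets of $\alpha,\beta$ together with (3), choose the partitions so that
$$|\alpha-\alpha'|\le\eta,\qquad|\beta-\beta'|\le\eta,\qquad\Psi_3\big(64\lambda(M-M')/\eta\big)\le\delta.$$
The diluted triple is the mixture, with weights $\lambda,\eta,\eta,\eta$, of
$$(\alpha',\beta',M'),\quad\tfrac\lambda\eta(\alpha-\alpha',0,0),\quad\tfrac\lambda\eta(0,\beta-\beta',0),\quad\tfrac\lambda\eta(0,0,M-M').$$
We have already generated the first three. For the fourth, expand $64\lambda(M-M')/\eta$ as in (2). By Markov's inequality, $\|a\|\le1$ and $\|b\|\le1$ outside sets of probability at most $\delta$, so the second construction applies.

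(c) It suffices to prove $\rho(\lambda_0,2\delta)\ge\frac1{20}\min\{1,\delta^2\psi^{-3}\}$. For smaller $\lambda$, apply this bound to the common-cause triple $(\lambda/\lambda_0)(\alpha,\beta,M)$ and take $c=\lambda_0^2/20$.

Let $R=\max\{1,\lceil\psi^3/\delta^2\rceil\}$. By (2) and Markov's inequality, after setting aside probability $\delta$ on each side and rescaling, we have
$$M=\sum_i a_i(w)\,t_i\,b_i(z),\qquad\|a\|,\|b\|\le1,\qquad\sum_it_i^2\le R,$$
with $t_i$ nonincreasing. Let $M_0$ be the sum over $i\le R$ and $M_1$ the remainder.

For $l\ge1$, group the indices $lR<i\le(l+1)R$, and put $\tau_l=t_{lR+1}$. Each $\tau_l^2$ is at most the average of $t_i^2$ over the preceding $R$ indices, so $\sum_{l\ge1}\tau_l^2\le1$. Shrinking $a_i$ by the factor $t_i/\tau_l$ gives
$$M_1=\sum_{l\ge1}\tau_l\langle a^l,b^l\rangle,\qquad a^l,b^l\in\mathbb R^R.$$

Both $M$ and $M_1$ are inner products of vectors of norm at most one; for $M$ this follows from the common cause. Hence $M_0=\langle X(w),Y(z)\rangle$ with $\|X\|^2,\|Y\|^2\le2$. Project $X$ onto the smallest closed subspace that contains $Y$ almost surely. On that subspace the map $v\mapsto\langle v,Y(\cdot)\rangle$ is injective. Since $M_0$ has rank at most $R$, the projected $X$ lies almost surely in a subspace of dimension at most $R$. Project $Y$ onto this subspace. We obtain $M_0=\langle a^0,b^0\rangle$ with $a^0,b^0\in\mathbb R^R$. With $\tau_0=1$,
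$$M=\sum_{l\ge0}\tau_l\langle a^l,b^l\rangle,\qquad\sum_l\|a^l\|^2\le3,\quad\sum_l\|b^l\|^2\le3,\quad\|\tau\|^2\le2.$$

Kashin's theorem, applied to a random rotation, gives an orthogonal splitting $\mathbb R^{3R}=E_0\oplus E_1\oplus E_2$ into parts of dimension $R$. We can arrange that $\|v\|_2\le\kappa\|v\|_1$ on both $E_0\oplus E_1$ and $E_0\oplus E_2$. Regard $a^l,b^l$ as members of $E_0$. For $v^l\in E_0\oplus E_2$, the Cauchy–Schwarz and Minkowski inequalities give
$$\Big|\sum_l\langle a^l,v^l\rangle\Big|\le\sqrt3\,\kappa\Big(\sum_l\|v^l\|_1^2\Big)^{1/2}\le\frac{\sqrt3\,\kappa}{3R}\sum_{j=1}^{3R}\Big(\sum_lv^l(j)^2\Big)^{1/2}.$$
By the Hahn–Banach theorem, there are $f^l\in a^l+E_1$ with $\sum_lf^l(j)^2\le3\kappa^2$ for every $j$. Similarly there are $g^l\in b^l+E_2$ with the same bound.

To make these choices measurable, make them only on a countable dense subset of the ball of radius $\sqrt3$. Expand any other point greedily as a series in that subset with coefficients $1,\frac12,\frac14,\dots$. This at most doubles the norms.

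Orthogonality gives $\langle f^l,g^l\rangle=\langle a^l,b^l\rangle$. Thus $M$ is the average of the $3R$ kernels
$$M^{(j)}=\sum_l f^l(j)\,\tau_l\,g^l(j).$$
In each, the product of the three norm bounds is $12\sqrt2\,\kappa^2$. With $\lambda_0=1/(4000\kappa^2)$, the second construction generates every $(0,0,3\lambda_0M^{(j)})$. Mix these equally, with total weight $1/3$. Give weight $1/3$ each to $(3\lambda_0\alpha,0,0)$ and $(0,3\lambda_0\beta,0)$. The resulting selection probability is
$$\frac1{2(3R+2)}\ge\frac1{20}\min\{1,\delta^2\psi^{-3}\}.\qquad\square$$

We have not determined the best selection probability when $\lambda$ is close to one. In that range Theorem 5 gives only an upper bound and a criterion for positivity.

## A Method for Finite Databases

Averaging over fine partitions approximates any common-cause triple in total variation, and selection generates each approximation. Consequently, a test that is valid for every $\rho>0$ has no power beyond its level at a fixed sample size. A finite database can, however, bound $\rho$.

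Suppose $w,z$ are independent in the selected population and $|x|,|y|\le1$. Divide the values of each of $w$ and $z$ into $n$ cells known to have equal probability in that population. In row 3, randomizing $w$ and $z$ provides such cells. From $N$ independent selected cases, form the matrix
$$\widehat H_{ij}=\frac nN\sum_{\text{cases}}xy\;1[w\text{ in cell }i,\ z\text{ in cell }j].$$
For $0<\gamma<1$, using the ordinary singular values of this matrix, put
$$\widehat\psi=\sum_i\sigma_i(\widehat H)^{2/3}-\Big(\frac{n^4}{\gamma N}\Big)^{1/3}.$$

**Theorem 6.** With probability at least $1-\gamma$, we have $\widehat\psi\le\Psi_3(M)$. If the partitions increase and generate the $\sigma$-fields, and $n^4/N\to0$, then $\widehat\psi$ tends in probability to $\Psi_3(M)$, whether finite or infinite.

**Proof** The matrix $H=E\widehat H$ has the singular values of the cell average of $M$. These are at most those of $M$, and they converge to them as the partitions are refined. Hence $\Psi_3(H)\le\Psi_3(M)$ and $\Psi_3(H)\to\Psi_3(M)$.

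The matrix $\widehat H$ is an average of $N$ independent matrices of Frobenius norm at most $n$. Thus $E\|\widehat H-H\|_F^2\le n^2/N$. Subadditivity and Hölder's inequality give
$$|\Psi_3(\widehat H)-\Psi_3(H)|\le\Psi_3(\widehat H-H)\le\big(n^2\|\widehat H-H\|_F^2\big)^{1/3}.$$
Both claims follow from Markov's inequality. $\square$

Under the hypotheses of Theorem 3(b), a positive $\widehat\psi$ therefore supports the following statement at confidence $1-\gamma$: either $x$ and $y$ have a hidden common cause, or the selected entities are at most a fraction $\widehat\psi^{-3}$ of the population. In the example with $n=2^k$ values of each cause, $N\ge64n^3/\gamma$ cases give a bound of at most $8/n$, with probability at least $1-\gamma$. An investigator who knows that a larger fraction was selected can infer the common cause without observing it.
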